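# Parametric-Rate Concentration of the Stabilized One-Step Estimator Without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the largest of $p$ parameters is estimated with the stabilized one-step estimator of Luedtke and van der Laan, and that many parameters are close to the maximum. Existing theory then only places the estimator within about $\sqrt{\log p/n}$ of its target. We ask what it estimates in this case. In the Gaussian limit with equal variances, we show by time reversal that it equals twice the plug-in estimator, minus the running average of the plug-in estimators, plus normal noise. Its mean is therefore explicit. Its variance is at most nine times that of a single sample mean, whatever the dimension, dependence and parameter values, and the constant nine is sharp. We then treat the maximal correlation problem for $\log p=o(\sqrt n/\log^4 n)$. We give necessary and sufficient conditions for consistency of the test, for root-$n$ consistency of the estimator, and for a standard normal limit.

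## 1 Introduction

Inference for a maximum $\Psi_n(P)=\max_{d\in\mathcal D_n}\Psi^d(P)$ is difficult because the data are used both to select an index and to estimate its value. The stabilized one-step estimator of Luedtke and van der Laan (2016), hereafter LvdL, selects an index from the first $j$ observations, evaluates it on observation $j+1$, and averages over $j$. To first order, its error is an asymptotically normal martingale plus a nonpositive drift caused by selecting suboptimal indices. This gives a lower confidence bound with no multiplicity correction.

Little is known about the drift. For the maximal correlation problem of McKeague and Qian (2015), LvdL bound it by a multiple of $\sqrt{\log\max\{n,p\}/n}$. They deduce that their test detects correlations of larger order than this. The extensions to canonical correlations (McKeague and Zhang, 2022) and survival outcomes (Huang, Luedtke and McKeague, 2023) obtain normal limits under conditions that make the drift negligible. These results leave open the case of greatest interest for screening, in which the signal is comparable to the largest noise correlation. There the value of the selected index can fluctuate by order $\sqrt{\log p/n}$, and one might expect the estimator to do the same.

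In this work we show that, when the candidate estimators have equal variances, these fluctuations cancel along the sample. The dimension enters only through a deterministic shift, which we compute. This allows us to identify exactly which alternatives the test detects, under arbitrary dependence among the predictors. It also gives the exact condition for a standard normal limit, and shows that the margin condition in the arXiv version of LvdL must be strengthened.

Our main device is to apply Itô's formula forward and backward in time, an idea due to Lyons and Zheng (1988); see also Föllmer, Protter and Shiryaev (1995). The forward decomposition alone appears in discrete time as the regret formula for follow-the-leader (Huang, Lattimore, György and Szepesvári, 2017) and as the selection premium of de la Peña et al. (2026). Chatterjee (2014) and van de Geer and Wainwright (2017) use convexity to prove concentration for the risk of a single empirical maximizer, with deviation bounds that grow with the complexity of the class. We use convexity similarly to pass from Gaussian to general data. To our knowledge, the dimension-free variance bound and the resulting characterizations are new.

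## 2 Estimator

### 2.1 Estimator and confidence interval

Let $O_1,\dots,O_n$ be independent draws from $P_0$, and let $P_j$ be the empirical distribution of the first $j$. Let $D^d(P)$ be the canonical gradient of $\Psi^d$, and let $\hat\sigma_{jd}^2$ be the variance of $D^d(P_j)$ under $P_j$. Given an index $d_j$ chosen from $O_1,\dots,O_j$, put $\hat\sigma_j=\hat\sigma_{jd_j}$. For a burn-in length $\ell_n$, the estimator is

$$
\psi_n=\frac{\bar\sigma_n}{n-\ell_n}\sum_{j=\ell_n}^{n-1}\frac{\Psi^{d_j}(P_j)+D^{d_j}(P_j)(O_{j+1})}{\hat\sigma_j},
\qquad
\bar\sigma_n^{-1}=\frac1{n-\ell_n}\sum_{j=\ell_n}^{n-1}\hat\sigma_j^{-1}.
$$

Tests and intervals compare $T_n(c)=\sqrt{n-\ell_n}\,(\psi_n-c)/\bar\sigma_n$ with standard normal quantiles.

### 2.2 The Gaussian experiment

Let $\mathcal D$ be finite and write $h(x)=\max_{d\in\mathcal D}x_d$. Let $W$ be a Brownian motion in $\mathbb R^{\mathcal D}$ whose covariance $\Sigma$ has unit diagonal and may be singular. For $t\in[0,1]$ put

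$$S(t)=t\mu+\sqrt t\,\nu+W(t).$$

The *leader* $d(t)$ is the first index that maximizes $S_d(t)$. Define

$$
M=\int_0^1 dW_{d(t)}(t),\qquad R=\int_0^1\mu_{d(t)}\,dt,\qquad T=M+R,
$$

where the first integral means $\sum_d\int 1\{d(t)=d\}\,dW_d(t)$. The variable $M$ is standard normal.

When $\nu=0$, $T$ is the stabilized one-step estimator of $h(\mu)$, and $h(S(t))/t$ is the plug-in estimator based on a fraction $t$ of the data. We carry the offset $\nu$ only because the appendix needs it.

### 2.3 First main result: a time-reversal identity

**Theorem 1** (Representation). *There is a standard normal variable $N$, independent of $W(1)$, such that*

$$
T=2h(S(1))-\int_0^1\frac{h(S(t))}{t}\,dt+N\qquad\text{almost surely.}\tag{1}
$$

*Proof.* Delete duplicate coordinates of $S$. For all but finitely many $t$, the maximizer is then almost surely unique. By the usual decomposition of the Brownian bridge,

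$$\widetilde W(u)=W(1-u)-W(1)+\int_0^u\frac{W(1-v)}{1-v}\,dv$$

is a Brownian motion with covariance $\Sigma$ in the filtration generated by $u\mapsto W(1-u)$.

Let $f(x)=\beta^{-1}\log\sum_d e^{\beta x_d}$ and $m(t)=t\mu+\sqrt t\,\nu$, and fix $\lambda\in(0,1)$. Itô's formula in the two directions gives

$$
\begin{aligned}
f(S(1))-f(S(\lambda))&=\int_\lambda^1\nabla f(S)\cdot m'\,dt+\int_\lambda^1\nabla f(S)\cdot dW+\Lambda,\\
f(S(\lambda))-f(S(1))&=-\int_\lambda^1\nabla f(S)\cdot\Big(m'+\frac Wt\Big)dt+\int_0^{1-\lambda}\nabla f(S(1-u))\cdot d\widetilde W(u)+\Lambda .
\end{aligned}
$$

The term $\Lambda=\frac12\int_\lambda^1\operatorname{tr}\{\Sigma\nabla^2f(S)\}\,dt$ is the same in both lines. Subtract the second line from the first, and use $2m'+W/t=\mu+S/t$.

As $\beta\to\infty$, $f\to h$ uniformly and $\nabla f(S(t))$ converges boundedly to the coordinate vector of $d(t)$. All remaining integrals converge, by dominated convergence and the Itô isometry. Since $E|h(S(t))|=O(\sqrt t)$, we may then let $\lambda\to0$ to obtain

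$$2h(S(1))=R+\int_0^1\frac{h(S(t))}{t}\,dt+M-N,\qquad N=\int_0^1d\widetilde W_{d(1-u)}(u).$$

By Lévy's characterization, $N$ is standard normal and independent of $W(1)$. ∎

The first two terms of (1) have the form of a jackknife: they cancel any plug-in bias that is exactly proportional to $t^{-1/2}$.

### 2.4 Second main result: mean and variance

Let $Z\sim N(0,\Sigma)$ and $g(s)=Eh(s\mu+\nu+Z)$. The function $g$ is convex, and $g'(\sqrt t)=E\mu_{d(t)}$ for almost every $t$.

**Theorem 2** (Dimension-free concentration). *For all $\mathcal D$, $\Sigma$, $\mu$ and $\nu$,*

$$
ET=\tau\equiv2g(1)-2\int_0^1g(s)\,ds=\int_0^12s\,g'(s)\,ds,\qquad \operatorname{Var}T\le9.\tag{2}
$$

*If $\nu=0$, then with $w=Eh(Z)$ and $\Delta=Eh(\mu+Z)-w$,*

$$h(\mu)-w\le\Delta\le\tau\le h(\mu).\tag{3}$$

*If also $g$ is even, then $\tau\le2\Delta$.*

*Proof.* The mean follows from (1), because $Eh(S(t))=\sqrt t\,g(\sqrt t)$.

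For the variance, let $J$ be the integral in (1) and put $\kappa(t,s)=E\,\Sigma_{d(t),d(s)}$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}J\le\int_0^1\!\!\int_0^1\frac{\min(t,s)}{ts}\,\kappa(t,s)\,ds\,dt=2\iint_{t<s}\frac{\kappa(t,s)}s\,ds\,dt .$$

Next, $W(t)=tW(1)+t\int_0^{1-t}(1-u)^{-1}d\widetilde W(u)$. Gaussian integration by parts with respect to $\widetilde W$ (Nualart, 2006, Section 1.3) therefore gives

$$E[h(S(t))N]=\int_t^1\frac ts\,\kappa(t,s)\,ds .$$

Dividing by $t$ and integrating shows that $\operatorname{Var}J\le2\operatorname{Cov}(J,N)$. Hence $\operatorname{Var}(N-J)\le1$. The Poincaré inequality also gives $\operatorname{Var}h(S(1))\le1$. By (1), the standard deviation of $T$ is at most $2+1$.

In (3), the first inequality is Jensen's. The second follows from $\int_0^1g\le\{g(0)+g(1)\}/2$, and the third from $g'\le h(\mu)$. An even convex function satisfies $g\ge g(0)$, which gives $\tau\le2\Delta$. ∎

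Thus the estimator pays, on average, at most the Gaussian width $w$ for selection, although it never estimates $\Sigma$.

### 2.5 Discussion of Theorem 2

Three examples show the limits of the theorem. Let $B_0',B_0,B_1,\dots$ be independent standard Brownian motions, put $v_p=E\max_{1\le k\le p}B_k(1)$, and let $p\to\infty$. In each example $k$ ranges over $1,\dots,p$.

**Proposition 3** (Sharpness).

(a) *The limit need not be normal. If the coordinates of $S$ are $(v_p+x)t+B_0$ and the $B_k$, then $T$ converges in distribution to $Z_1+2(x+Z_2)_+$, with $Z_1,Z_2$ independent standard normal.*

(b) *The constant $9$ is optimal. Fix $\eta\in(0,1)$. If the coordinates are $(\eta v_p+\sqrt{v_p})t+B_0$ and the $\eta B_k-\sqrt{1-\eta^2}B_0$, then $\liminf\operatorname{Var}T\ge(2+\sqrt{1-\eta^2})^2$.*

(c) *Equal variances cannot be dropped. Let the coordinates be $2v_pt+B_0$, $2v_pt+2B_0'$ and the $B_k$, with standard deviations $\sigma_d\in\{1,2\}$ at time one. Then the weighted estimator*

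$$\psi=\int_0^1\sigma_{d(t)}^{-1}\,dS_{d(t)}(t)\Big/\int_0^1\sigma_{d(t)}^{-1}\,dt$$

*is such that $\psi/\sqrt{\log p}$ has a nondegenerate limit.*

*Proof.* We use the standard facts that $v_p\sim\sqrt{2\log p}$ and $\max_kB_k(1)=v_p+o_P(1)$.

(a) At time $t=1-y/v_p$, the first coordinate exceeds the largest of the others by $x+B_0(1)-y/2+o_P(1)$. For $y>2|x|$, Chebyshev's inequality bounds the probability that it leads by $2(y/2-|x|)^{-2}$. Dominated convergence in $y$ gives $R\to2(x+B_0(1))_+$ in $L^1$. The expected time for which the first coordinate leads tends to zero. So $M$ differs by $o_P(1)$ from the corresponding integral over $B_1,\dots,B_p$ alone, which is standard normal and independent of $B_0$.

(b) With probability tending to one, the first coordinate leads at $t=1$ but not at any fixed $t<1$. Put $c_d=\operatorname{Cov}(W_d(1),B_0(1))$. By (1) and Gaussian integration by parts,

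$$\operatorname{Cov}(T,B_0(1))=2Ec_{d(1)}-\int_0^1Ec_{d(t)}\,dt\to2+\sqrt{1-\eta^2}.$$

Now apply the Cauchy–Schwarz inequality.

(c) With probability tending to one, some $B_k$ leads at a fixed $t<1/4$, and one of the first two coordinates leads at a fixed $t>1/4$. Hence $\psi/(2v_p)\to V/(1/4+V)$ in probability, where $V=\frac38+\frac12\int_{1/4}^11\{B_0(t)>2B_0'(t)\}\,dt$ is nondegenerate. ∎

## 3 Maximal correlation example

### 3.1 Problem formulation

Let $O=(X_1,\dots,X_p,Y)$ take values in $[-1,1]^{p+1}$. Both $p$ and $P_0$ may depend on $n$. For $d=(k,m)\in\{1,\dots,p\}\times\{-1,1\}$, put $\Psi^d(P)=m\operatorname{Corr}_P(X_k,Y)$. Then

$$D^d(P)(o)=m\big\{\tilde x_k\tilde y-\tfrac12\operatorname{Corr}_P(X_k,Y)(\tilde x_k^2+\tilde y^2)\big\},$$

where tildes denote standardization under $P$. Put $\sigma_d^2=\operatorname{Var}_{P_0}D^d(P_0)$. As in LvdL, we assume that $\sigma_d^2$ and the variances of $X_k$ and $Y$ are bounded away from zero, uniformly in the indices and in $n$.

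Write $\psi_0=\Psi_n(P_0)$, $L=\log\max\{n,p\}$ and $K_j=\sqrt{L/j}$. Let $\sigma_*$ be the value of $\sigma_d$ at some maximizer of $\Psi^d(P_0)$. We study $T_n(c)$ under the following conditions.

- **C1)** $\varepsilon_n\equiv L(\log n)^4/\sqrt n\to0$.
- **C2)** $L/\ell_n\to0$ and $\ell_nL/n\to0$.
- **C3)** One of the following holds:
  - **(a)** $d_j$ maximizes $\Psi^d(P_j)$, and $|\sigma_d-\sigma_*|\le C\{\psi_0-\Psi^d(P_0)+K_n\}$ for all $d$ and a fixed $C$;
  - **(b)** $d_j$ maximizes $\{\Psi^d(P_j)-c\}/\hat\sigma_{jd}$.

Condition C1 is the growth condition of LvdL up to a logarithmic factor. Under C1, the choice $\ell_n=\lceil\sqrt n\rceil$ satisfies C2.

Condition C3(a) covers the original selection rule, and its variance restriction excludes the behavior in Proposition 3(c). The restriction holds if $Y$ is a function of $X$ with $L^2$ norm $O(K_n)$ plus independent noise, since then $\sigma_d=1+O(K_n)$. It also holds for mean-zero $\pm1$ variables, since then $\sigma_d^2=1-\Psi^d(P_0)^2$. The studentized rule C3(b) needs no such restriction and still runs in $O(np)$ time.

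### 3.2 Behavior of the estimator

Let $\Sigma$ be the covariance matrix of the standardized gradients $\xi_d=D^d(P_0)/\sigma_d$, and put

$$\mu_d=\sqrt n\,\{\Psi^d(P_0)-c\}/\sigma_d .$$

Let $\tau_n(c)$ be the value of $\tau$ in (2) for this $\mu$ and $\Sigma$, with $\nu=0$. Put $w_n=Eh(Z)=E\|Z\|_\infty\le\sqrt{2\log2p}$.

**Theorem 4** (Concentration without a margin condition). *Suppose C1 through C3 hold. Suppose either that $c=\psi_0$, or that $c=0$ and $\psi_0=O(K_n)$. Then*

$$T_n(c)=\tau_n(c)+O_P\big(1+\varepsilon_n^{1/4}|\tau_n(c)|^{1/2}\big).$$

*In particular, $T_n(c)=\tau_n(c)+O_P(1)$ if $L=O(n^{1/4}/\log^2n)$.*

Consider first the test of $\psi_0=0$, which rejects when $T_n(0)$ exceeds the $1-\alpha$ normal quantile. We call it *consistent* if its power tends to one for every $\alpha\in(0,1)$.

**Theorem 5** (Exact condition for consistency). *Suppose C1 through C3 hold with $c=0$. The test is consistent if and only if*

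$$\Delta_n\equiv E\|\mu+Z\|_\infty-E\|Z\|_\infty\to\infty .$$

*The condition $\|\mu\|_\infty-w_n\to\infty$ is sufficient. It is also necessary if only one predictor is correlated with $Y$.*

The earlier guarantee required $\|\mu\|_\infty/\sqrt L\to\infty$. Theorem 5 replaces this diverging factor by a diverging additive term, and replaces $\sqrt L$ by the actual width $w_n$. For bounded $p$, the condition becomes $\sqrt n\psi_0\to\infty$, so the factor $\sqrt{\log n}$ is unnecessary, as LvdL suspected.

If the $p$ gradients have a common correlation $r>0$, then $w_n\le\sqrt{2(1-r)\log2p}+1$. For large $p$ this is well below the Bonferroni threshold. This agrees with the simulations of LvdL, in which the test overtakes Bonferroni as the correlation grows.

For estimation, the relevant quantity is $\rho_n=-\tau_n(\psi_0)$. By (3), it lies in $[0,w_n]$.

**Theorem 6** (Exact conditions for root-$n$ inference). *Suppose C1, C2 and C3(a) hold. Then*

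$$\sqrt n\,(\psi_n-\psi_0)/\sigma_*=-\rho_n+O_P\big(1+\varepsilon_n^{1/4}\rho_n^{1/2}\big).$$

*Moreover:*

1. *$\psi_n-\psi_0=O_P(n^{-1/2})$ if and only if $\rho_n=O(1)$;*
2. *$T_n(\psi_0)$ converges in distribution to $N(0,1)$ if and only if $\rho_n\to0$;*
3. *if $\rho_n\to\infty$, the coverage of the two-sided interval tends to zero.*

This theorem determines how large a margin is needed. Take $c=\psi_0$, and suppose every nonzero $\mu_d$ is at most $-b$. The leader satisfies $t|\mu_{d(t)}|\le2\|W(t)\|_\infty$, so

$$\rho_n\le E\int_0^1\frac{2\|Z\|_\infty}{\sqrt t}\,1\{b\sqrt t\le2\|Z\|_\infty\}\,dt\le\frac{8(w_n^2+1)}b .$$

A gap of larger order than $\log(2p)/\sqrt n$ therefore suffices.

Theorem 5 in the arXiv version of LvdL asserts that a gap of $t_n\sqrt{\log p/n}$ suffices for any $t_n\to\infty$. Its proof drops a logarithmic factor when summing the early terms, and the assertion fails in the following example.

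Let $p=n$ and let $Y$ be a uniform sign. Put $X_k=Y\zeta_k$, where the $\zeta_k$ are signs independent of each other and of $Y$. Take $E\zeta_1=t_n\sqrt{\log p/n}\le1/2$ and $E\zeta_k=0$ for $k\ge2$. Conditions C1, C2 and C3(a) hold with the original selection rule and burn-in, and the $p$ gradients are uncorrelated.

Uniformly over fixed times $t\le t_n^{-2}$, a null predictor leads in the Gaussian experiment with probability tending to one. Hence

$$\rho_n\ge(1-o(1))\sqrt{\log p}\,/\,t_n.$$

For $t_n=(\log p)^{1/4}$ the coverage tends to zero. A standard normal limit requires $t_n/\sqrt{\log p}\to\infty$, so the order $\log p/\sqrt n$ cannot be reduced in general. The validity of the lower confidence bound is unaffected.

*Sketch of proofs of Theorems 4 through 6.* Linearization reduces $T_n(c)$ to a martingale plus the average of $\mu_{d_j}$. By convexity, each $\mu_{d_j}$ lies between two difference quotients of $h$ in the direction $\mu$, up to a small error. The means and covariances of these quotients are close to their Gaussian counterparts. For step sizes that are linear combinations of $t$ and $\sqrt t$, the integrated Gaussian quotients are averages of variables covered by Theorem 2. The appendix gives the full arguments.

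## 4 Discussion

With equal variances, near ties shift the stabilized one-step estimator by a deterministic amount. In the Gaussian experiment they inflate its standard deviation by a factor of at most three. For testing, the noncentrality lies between one and two times the shift in the expected maximum statistic. This does not imply that the two tests have the same power, because the maximum can have vanishing variance under the null.

The identity (1) and the constant nine are exact only in the Gaussian experiment. For bounded data, the characterizations in Theorems 5 and 6 hold throughout the range C1. When $|\tau_n(c)|$ is as large as $\sqrt L$, however, we have proved an $O_P(1)$ remainder only for $L=O(n^{1/4}/\log^2n)$. We do not know whether this extends to the rest of that range. Nor have we characterized the power of the unstudentized rule under general heteroscedasticity. Proposition 3(c) suggests using the studentized rule for testing in that setting.

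## References

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

de la Peña, V. K., F. Lin, D. Alemayehu and V. H. de la Peña (2026). Mitigating the winner's curse while controlling multiplicity. arXiv:2607.07699.

Föllmer, H., P. Protter and A. N. Shiryaev (1995). Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1.

Gao, Z. and W. Zhang (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

*Gaussian approximation for maxima under physical dependence* (2026). arXiv:2612.26982.

Huang, R., T. Lattimore, A. György and C. Szepesvári (2017). Following the leader and fast rates in linear prediction. arXiv:1702.03040.

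Huang, T.-J., A. Luedtke and I. W. McKeague (2023). Efficient estimation of the maximal association between multiple predictors and a survival outcome. *Ann. Statist.* 51.

Luedtke, A. R. and M. J. van der Laan (2016). Parametric-rate inference for one-sided differentiable parameters. arXiv:1605.07657.

Lyons, T. J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

McKeague, I. W. and M. Qian (2015). An adaptive resampling test for detecting the presence of significant predictors. *J. Amer. Statist. Assoc.* 110.

McKeague, I. W. and X. Zhang (2022). Significance testing for canonical correlation analysis in high dimensions. *Biometrika* 109.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

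van de Geer, S. and M. J. Wainwright (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* 79.

## Appendix

### A Proofs for the maximal correlation example

Gaussian approximation over rectangles with unrestricted covariance (Chernozhukov et al., 2026) requires $\log^3p=o(n)$ in general. We only need to compare expectations, and the next lemma does this over the range C1. We claim no novelty for its method. Related entropy bounds for Gaussian-smoothed maxima appear in Gao and Zhang (2026) and arXiv:2612.26982.

**Lemma A.1.** *Let $U_j$ be the sum of $j$ i.i.d. copies of a mean-zero vector $\xi\in\mathbb R^q$, where $q\ge2$ and $\|\xi\|_\infty\le B$. Let $Z$ be centered Gaussian with the same covariance $\Sigma$ as $\xi$. For a universal $C$ and every $v\in\mathbb R^q$,*

$$|Eh(v+U_n)-Eh(v+\sqrt nZ)|\le CB\log q\,\log(n+1).$$

*Proof.* Let $f$ be as in the proof of Theorem 1, with $\beta=1/(2B)$, so that $0\le f-h\le2B\log q$. Put $\Phi_s(x)=Ef(x+\sqrt sZ)$ and $\pi_k=\partial_k\Phi_s$. The $\pi_k$ are positive and sum to one. Each $\partial_kf=e^{\beta(x_k-f)}$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $\pi_k$ is too.

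Fix $x$, and fix $a$ with $\|a\|_\infty\le B$. Put $z_k(a)=a\cdot\nabla\log\pi_k(x)$. Then $|z_k|\le2\beta B=1$ and $\sum_k\pi_k(x)z_k=0$. For $u\in[0,1]$, log-concavity gives

$$r_k(u)\equiv\pi_k(x+ua)-\pi_k(x)(1+uz_k)\le\pi_k(x)(e^{uz_k}-1-uz_k)\le\pi_k(x)z_k^2 .$$

The $r_k(u)$ sum to zero, so $\sum_k|r_k(u)|\le2\sum_k\pi_k(x)z_k^2$. Therefore

$$\Big|\Phi_s(x+a)-\Phi_s(x)-a\cdot\nabla\Phi_s(x)-\tfrac12a^\top\nabla^2\Phi_s(x)a\Big|=\Big|\int_0^1a\cdot r(u)\,du\Big|\le2B\sum_k\pi_k(x)z_k(a)^2.$$

Write $Z=\Sigma^{1/2}G$ with $G$ standard normal, and put $y_k=E[G\,\partial_kf(x+\sqrt sZ)]/\pi_k(x)$. Integration by parts gives $Ez_k(\xi)^2=|y_k|^2/s$. By Jensen's inequality and $\partial_kf\le1$,

$$e^{|y_k|^2}\le E[e^{y_k\cdot G}\partial_kf(x+\sqrt sZ)]/\pi_k(x)\le e^{|y_k|^2/2}/\pi_k(x).$$

Thus $\sum_k\pi_k|y_k|^2\le2\sum_k\pi_k\log(1/\pi_k)\le2\log q$. Taking $a=\xi$ yields

$$\big|E\Phi_s(x+\xi)-\Phi_s(x)-\tfrac12\operatorname{tr}\{\Sigma\nabla^2\Phi_s(x)\}\big|\le4B\log q/s.\tag{A.1}$$

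Let $\Pi$ be an independent Poisson process of rate one, and put $\Gamma(u)=E\Phi_{n+1-u}(v+U_{\Pi(u)})$. The heat equation and (A.1) give $|\Gamma'(u)|\le4B\log q/(n+1-u)$. Hence $|\Gamma(n)-\Gamma(0)|\le4B\log q\log(n+1)$. Since $Eh(Z)\le B\sqrt{2\log q}$, the values $\Gamma(0)$ and $\Gamma(n)$ are within $CB\log q$ of $Eh(v+\sqrt nZ)$ and $Eh(v+U_{\Pi(n)})$, respectively.

It remains to replace $\Pi(n)$ by $n$. For $i<j$ we have $E[U_i\mid U_j]=(i/j)U_j$. Jensen's inequality and the subadditivity of $h$ give

$$0\le Eh(v+U_j)-Eh(v+U_i)\le(1-i/j)Eh(U_j)\le(j-i)B\sqrt{2\log q/j}.$$

As $E|\Pi(n)-n|\le\sqrt n$, the replacement costs at most $B\sqrt{2\log q}$. ∎

We now return to Section 3 and assume C1 and C2. Implied constants depend only on the constants in the assumptions. Define

$$U(t)=n^{-1/2}\sum_{i\le nt}\xi(O_i),\qquad F(b,t)=h(b\mu+U(t)).$$

A superscript $G$ indicates that $U$ has been replaced by $W$.

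**Lemma A.2.** *Uniformly over $b,b'\in\mathbb R$ and $t,t'\in[0,1]$, the mean of $F(b,t)$ and the covariance of $F(b,t)$ with $F(b',t')$ differ from their Gaussian counterparts by $O(\varepsilon_n/\log^2n)$.*

*Proof.* Let $t\le t'$ and $V=F(b,t)+F(b',t')$. For real $y$, $\max(V,y)$ is the largest of $4p^2+1$ coordinates of a random vector. This vector is a constant plus two independent sums, over $i\le nt$ and over $nt<i\le nt'$. Each sum has i.i.d. centered terms bounded by $O(n^{-1/2})$.

Apply Lemma A.1 to each sum in turn, conditionally on the other. Replacing the Gaussian times $\lfloor nt\rfloor/n$ and $\lfloor nt'\rfloor/n$ by $t$ and $t'$ costs $O(K_n)$. Hence

$$\sup_y|E(V-y)_+-E(V^G-y)_+|\lesssim L\log n/\sqrt n .$$

Letting $y\to-\infty$ gives the same bound for the means, and so also for $E(y-V)_+$. With $y_0=EV^G$,

$$E(V-y_0)^2=2\int_{y_0}^\infty E(V-y)_+\,dy+2\int_{-\infty}^{y_0}E(y-V)_+\,dy,$$

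and likewise for $V^G$. By McDiarmid's inequality and Gaussian concentration, both variables are sub-Gaussian about their means with bounded constants. The range $|y-y_0|>\log n$ therefore contributes $O(1/n)$. It follows that $|\operatorname{Var}V-\operatorname{Var}V^G|\lesssim L\log^2n/\sqrt n$. The case $(b',t')=(b,t)$ handles a single maximum, and polarization gives the covariances. ∎

**Lemma A.3.** *There are variables $M_n$ converging in distribution to $N(0,1)$ such that, for any $c$,*

$$T_n(c)=M_n+\frac1{\sqrt{n-\ell_n}}\sum_{j=\ell_n}^{n-1}\frac{\Psi^{d_j}(P_0)-c}{\hat\sigma_j}+o_P(1).\tag{A.2}$$

*Put $\lambda=\ell_n/n$ and $\hat d(t)=d_{\lfloor nt\rfloor}$. Under the assumptions of Theorem 4, the middle term in (A.2) equals $R_n+o_P(1)$, where $R_n=\int_\lambda^1\mu_{\hat d(t)}\,dt$. Moreover, with probability tending to one,*

$$\{t\mu+U(t)\}_{\hat d(t)}\ge F(t,t)-O(L/\sqrt n)\quad\text{for all }t\in[\lambda,1).\tag{A.3}$$

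*Proof.* Let $\mathcal A_j$ be the event that $|(P_j-P_0)X_k^rY^s|\le CK_j$ for all $k$ and all $r+s\le4$. For large $C$, Hoeffding's inequality and a union bound show that $\bigcap_{j\le n}\mathcal A_j$ has probability tending to one.

The correlation, the coefficients of its gradient and the variance of its gradient are smooth functions of these moments. Their derivatives are bounded while the variances of $X_k$ and $Y$ stay away from zero. Since $K_{\ell_n}\to0$, Taylor expansion gives, on $\mathcal A_j$ and uniformly in $d$ and $j\ge\ell_n$,

$$
\begin{aligned}
&\Psi^d(P_j)=\Psi^d(P_0)+\sigma_dP_j\xi_d+O(K_j^2),\\
&\Psi^d(P_j)+P_0D^d(P_j)=\Psi^d(P_0)+O(K_j^2),\\
&|P_j\xi_d|+|\hat\sigma_{jd}-\sigma_d|+\|D^d(P_j)-D^d(P_0)\|_\infty=O(K_j).
\end{aligned}
$$

Put $M_n=(n-\ell_n)^{-1/2}\sum_j\xi_{d_j}(O_{j+1})$. The summands are bounded martingale differences with conditional variance one, so $M_n$ is asymptotically standard normal. The variables

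$$1_{\mathcal A_j}\big[\hat\sigma_j^{-1}\{D^{d_j}(P_j)(O_{j+1})-P_0D^{d_j}(P_j)\}-\xi_{d_j}(O_{j+1})\big]$$

are martingale differences of size $O(K_j)$. Together with $\sum_jK_j^2\lesssim L\log n=o(\sqrt n)$, this proves (A.2).

Now adopt the assumptions of Theorem 4, so that $0\le\psi_0-c\lesssim K_n$. Put $y_d=\mu_d/\sqrt n+P_j\xi_d$, and let $d'$ maximize $y_d$. Comparison with a maximizer of $\Psi^d(P_0)$ shows that, on $\mathcal A_j$,

$$|\Psi^d(P_0)-c|\lesssim K_j\quad\text{for }d\in\{d_j,d'\}.\tag{A.4}$$

Under C3(a), $\sigma_d=\sigma_*+O(K_j)$ at these two indices, and $d_j$ maximizes $\{\Psi^d(P_j)-c\}/\sigma_*$. Under either rule, therefore, the criterion maximized by $d_j$ equals $y_d+O(K_j^2)$ at both indices. So $y_{d_j}\ge y_{d'}-O(K_j^2)$. Multiplying by $j/\sqrt n$ gives (A.3) at $t=j/n$. Passing to general $t$ costs $O(\|\mu\|_\infty/n)=O(n^{-1/2})$.

By (A.4), replacing $\hat\sigma_j$ by $\sigma_{d_j}$ in (A.2) costs $O(K_j^2)$ per summand. The middle term is thus $(1-\lambda)^{-1/2}R_n+o_P(1)$. Finally, $R_n=O_P(\sqrt L)$ by (A.4), and $\lambda\sqrt L\to0$. ∎

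**Lemma A.4.** *Under the assumptions of Theorem 4, put $\tau=\tau_n(c)$ and $e_n=\varepsilon_n^{1/4}(1+|\tau|)^{1/2}$. There are variables $H_n$ such that*

$$T_n(c)=M_n+H_n+O_P(e_n)+o_P(1),$$

$$EH_n=\tau+O(e_n)+o(1),\qquad\operatorname{Var}H_n\lesssim1+e_n^2 .$$

*If $c=\psi_0$, then $H_n\le0$.*

*Proof.* Put $\eta=\varepsilon_n^{1/4}(1+|\tau|)^{-1/2}$, which is eventually below $1/4$. Define the step size

$$a(t)=\begin{cases}\eta t&\text{in the case }c=\psi_0,\\ \eta\sqrt t\,(1+n^{-1}-\sqrt t)&\text{in the case }c=0.\end{cases}$$

In both cases $A\equiv\int_\lambda^1dt/a(t)\lesssim(\log n)/\eta$. Let

$$H^\pm=\pm\int_\lambda^1\frac{F(t\pm a(t),t)-F(t,t)}{a(t)}\,dt .$$

Convexity gives $H^-\le H^+$. Since $h(x\pm a\mu)\ge x_d\pm a\mu_d$ for every $d$, (A.3) implies that, with probability tending to one,

$$H^--O(AL/\sqrt n)\le R_n\le H^++O(AL/\sqrt n).\tag{A.5}$$

In the same way, $H^{-,G}\le R_\lambda\le H^{+,G}$, where $R_\lambda=\int_\lambda^1\mu_{d(t)}\,dt$.

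*Gaussian means.* Put $b(s)=a(s^2)/s$. From $EF^G(x,s^2)=s\,g(x/s)$ and convexity,

$$E(H^{+,G}-H^{-,G})\le\int_0^12s\,\{g'(s+b(s))-g'(s-b(s))\}\,ds .$$

If $c=\psi_0$, then $g'\le0$ and $b(s)=\eta s$. A change of variables and (2) bound the right side by $|\tau|\{(1-\eta)^{-2}-(1+\eta)^{-2}\}$.

If $c=0$, then $g$ is even and $|g'|\lesssim\sqrt n$. Bounding $2s$ by $2$ and integrating gives the bound

$$2\{g(1)-g(\eta+\eta/n)\}\Big(\frac1{1-\eta}-\frac1{1+\eta}\Big)+O(\eta/\sqrt n).$$

The expression in braces is at most $g(1)-g(0)\le\tau$.

In both cases, $E(H^{+,G}-H^{-,G})\lesssim\eta(1+|\tau|)=e_n$. Comparing the leader with a maximizer of $\mu$ gives $h(\mu)-w_n/\sqrt t\le E\mu_{d(t)}\le h(\mu)$. Since $0\le h(\mu)\lesssim\sqrt L$, we have $ER_\lambda=\tau+O(\sqrt{\lambda L})=\tau+o(1)$.

*Gaussian variance.* By Theorem 2, $R=T-M$ has standard deviation at most $4$ for every drift and offset. By Brownian scaling, the part of this integral over $[0,\lambda]$ has standard deviation at most $4\sqrt\lambda$. So the part over $[\lambda,1]$ has standard deviation at most $8$.

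Let $d_u(t)$ be the leader of $\{t+ua(t)\}\mu+W(t)$. Then

$$H^{+,G}=\int_0^1\!\int_\lambda^1\mu_{d_u(t)}\,dt\,du .$$

By the choice of $a$, we can write $\{t+ua(t)\}\mu=t(1\pm u\eta)\mu+\sqrt t\,\nu_u$ for a fixed vector $\nu_u$. The inner integral therefore has standard deviation at most $8/(1-\eta)$. By Minkowski's inequality, so does $H^{+,G}$.

*Transfer.* Lemma A.2 gives

$$|EH^\pm-EH^{\pm,G}|\lesssim\frac{A\varepsilon_n}{\log^2n}\lesssim e_n,\qquad|\operatorname{Var}H^+-\operatorname{Var}H^{+,G}|\lesssim\frac{A^2\varepsilon_n}{\log^2n}\lesssim\frac{\varepsilon_n}{\eta^2}=e_n^2 .$$

In particular, the nonnegative variable $H^+-H^-$ has mean $O(e_n)$. As $AL/\sqrt n\lesssim e_n$, (A.5) gives $R_n=H^++O_P(e_n)$. Take $H_n=H^+$ and apply Lemma A.3. If $c=\psi_0$, then every $\mu_d\le0$, so $H^+\le0$. ∎

**Proof of Theorem 4.** Apply Chebyshev's inequality in Lemma A.4. For the last claim, (3) gives $|\tau_n(c)|\lesssim\sqrt L$, and $\varepsilon_nL=O(1)$ under the stated growth condition. ∎

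**Proof of Theorem 5.** Consistency means that $T_n(0)\to\infty$ in probability. By passing to subsequences, we may assume that $\psi_0/K_n$ and $\Delta_n$ both converge in $[0,\infty]$.

Suppose $\psi_0/K_n$ is bounded. The function $g$ is even, so $\Delta_n\le\tau_n(0)\le2\Delta_n$. By Theorem 4, $T_n(0)$ diverges if $\Delta_n\to\infty$, and is $O_P(1)$ otherwise.

Suppose instead that $\psi_0/K_n\to\infty$. Then $\Delta_n\ge\|\mu\|_\infty-w_n\to\infty$. On $\mathcal A_j$, the $\hat\sigma_{jd}$ lie between two positive constants, and $\max_d\Psi^d(P_j)\ge0$. Either selection rule therefore gives $\Psi^{d_j}(P_0)\ge c_1\psi_0-O(K_j)$ for a fixed $c_1>0$. By (A.2), $T_n(0)\ge c_2\sqrt n\,\psi_0-O_P(\sqrt L)$ for a fixed $c_2>0$, and this diverges.

The sufficient condition follows from (3). If only predictor $1$ is correlated with $Y$, then

$$\|\mu+Z\|_\infty\le\max\{\|\mu\|_\infty+|Z_{(1,1)}|,\ \|Z\|_\infty\}.$$

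Since $\operatorname{Var}\|Z\|_\infty\le1$, this gives $\Delta_n\le(\|\mu\|_\infty-w_n)_++2$, which proves necessity. ∎

**Proof of Theorem 6.** The proof of Lemma A.3 gives $\bar\sigma_n=\sigma_*+O_P(K_n)$ and $T_n(\psi_0)=O_P(\sqrt L)$. As $(K_n+\lambda)\sqrt L\to0$,

$$\sqrt n(\psi_n-\psi_0)/\sigma_*=T_n(\psi_0)+o_P(1).$$

Theorem 4 now gives the expansion. It also shows that $T_n(\psi_0)$ is tight when $\rho_n$ is bounded, and tends to $-\infty$ along any subsequence on which $\rho_n\to\infty$. This proves claims 1 and 3.

If $\rho_n\to0$, then $e_n\to0$ and the nonpositive variable $H_n$ has mean tending to zero. Hence $T_n(\psi_0)=M_n+o_P(1)$.

Conversely, suppose $T_n(\psi_0)$ is asymptotically standard normal. Then $\rho_n$ is bounded and $e_n\to0$, so both $M_n$ and $M_n+H_n$ are asymptotically standard normal. The nonnegative variable $\arctan M_n-\arctan(M_n+H_n)$ therefore has mean tending to zero. Since $M_n$ is tight, $H_n\to0$ in probability. The sequence $H_n$ is bounded in $L^2$, so $\rho_n=-EH_n+o(1)\to0$. ∎
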